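# Consensus with Node-Dependent Update Probabilities: Sharp Borel–Cantelli Thresholds on Strongly Connected Digraphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Randomized averaging over a fixed strongly connected digraph is studied when node $i$ updates at time $k$ with its own probability $P_k^i$. Self-weights are bounded below, links may fail, and the randomness is independent across nodes and times. Only lower bounds $P_k^i\ge p_k^i$ are known. For non-increasing bounds of order at least $1/k$, we give a necessary and sufficient series condition for all admissible probabilities to yield almost sure consensus. For a common bound $p_k$ it reads $\sum_k p_k\,(p_k\log(e/p_k))^{\sigma}=\infty$, where $\sigma$ is a rational number defined by placing the digraph on a circle. For a constant bound $p$, the worst-case time to reach a fixed accuracy is of order $p^{-1-\sigma}\log^{-\sigma}(e/p)$. If the probabilities must themselves be non-increasing, a bound of order $1/(k\log^\beta k)$ suffices exactly when $\beta\le 1/(1+\sigma)$. The directed four-cycle has $\sigma=1/2$.

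## 1. Introduction

In a distributed averaging algorithm, nodes may sleep or decline to update. Shi, Anderson and Johansson [1] model this by Bernoulli trials with a success probability $P_k$ shared by all nodes. Over arc-independent random graphs they prove that $\sum_kP_k=\infty$ is the threshold for almost sure consensus. They remark that their arguments extend to node-dependent probabilities $P_k^i$, but state no threshold for that case.

It is classical that directed averaging can fail even when every node updates infinitely often [2]. Balance conditions on the weights restore convergence [3, 4], but nodes with unrelated update probabilities need not satisfy them. Chen, Xia, Cao and Lü [5] prove consensus for node-dependent, time-varying probabilities in a fixed interval $[\alpha,1-\alpha]$. Convergence times for equal-rate clocks are studied in [6]. For decaying interactions in continuous time, Cicolani, Continelli and Pignotti [7] obtain a sufficient graph-dependent decay exponent and leave its optimality in their model open. A sharp threshold for a different nonstationary averaging recursion appears in [8].

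This paper asks how reliable each node must promise to be, if it is free to do better than its promise. The obvious answer, $\sum_k\min_iP_k^i=\infty$, is wrong. On a directed four-cycle, the common probability $(k+2)^{-0.7}$ gives consensus, yet raising some probabilities at predetermined times destroys it. The extra updates carry a wave of disagreement around the network. We determine the least possible rate of decay of such waves and show that they are the only obstruction.

### 1.1 Problem Definition

Let $G=(V,E)$ be a strongly connected digraph with $n\ge2$ nodes and no loops. An arc $(j,i)$ means that $i$ can hear $j$. The states evolve by

$$
x_i(k+1)=\chi_i(k)\sum_j a_{ij}(k)x_j(k)+(1-\chi_i(k))\,x_i(k), \tag{1}
$$

where $\chi_i(k)$ is Bernoulli with deterministic mean $P_k^i$. We write (1) as $x(k+1)=W(k)x(k)$.

**Assumption.** Each row $a_i(k)$ is a random probability vector supported on $i$ and its in-neighbors. There are $\eta,q>0$ such that $a_{ii}(k)\ge\eta$, and $\mathbf P(a_{ij}(k)\ge\eta)\ge q$ for $(j,i)\in E$. All the $a_i(k)$ and $\chi_i(k)$ are mutually independent.

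This assumption holds throughout. It covers a fixed weighted graph and independent link failures.

Put $\mathcal H(k)=\max_ix_i(k)-\min_ix_i(k)$. As in [1], *global a.s. consensus* means that $\mathcal H(k)\to0$ a.s. for every $x(0)$, and

$$
\mathscr T_{\rm com}(\epsilon)=\sup_{\mathcal H(0)>0}\inf\{k:\mathbf P(\mathcal H(k)\ge\epsilon\mathcal H(0))\le\epsilon\}.
$$

**Definition 1.** The *floors* $p_k^i\in(0,1)$ *guarantee consensus* if (1) achieves global a.s. consensus for every deterministic choice of $P_k^i\in[p_k^i,1]$.

### 1.2 Main Results

**Definition 2.** A *rotation* is a nonconstant map $\theta:V\to\mathbb R/2\mathbb Z$ such that, for each arc $(j,i)$, the difference $\theta_i-\theta_j$ has a representative in $[0,1)$. This representative is the *lag* of the arc. Two rotations belong to the same *class* if every closed walk has the same total lag under both.

There are finitely many classes, since the lag of a simple cycle is an even integer in $[0,n)$. Color each node according to whether $\theta_i$ lies in $[0,1)$ or in $[1,2)$. A walk is *long* if its total lag is at least one, and *crossing* if it changes color at least twice. Crossing walks are long.

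For $p\in(0,1)^n$ and a walk $\xi=v_0v_1\cdots v_{r+1}$, put $\pi_\xi(p,T)=\prod_{l=1}^r\min\{1,Tp^{v_l}\}$. Taking maxima over walks with at most $n$ arcs, define

$$
F_\theta(p,T)=\inf_{L\ge1}\Big[e^{-L}+\max_{\xi\text{ long}}\pi_\xi(p,L)\Big]+\max_{\xi\text{ crossing}}\pi_\xi(p,T).
$$

For a class $\mathcal R$, let

$$
\Gamma_{\mathcal R}(k)=\min_{\theta\in\mathcal R}\ \min_{1\le T\le k}\frac{F_\theta(p_k,T)}{T}.
$$

Here $L$ and $T$ are integers. Only finitely many distinct functions $F_\theta$ occur.

**Theorem 1.** *Suppose that each $p_k^i$ is non-increasing in $k$ and $\inf_{k\ge1}kp_k^i>0$. The floors guarantee consensus if and only if $\sum_k\Gamma_{\mathcal R}(k)=\infty$ for every class $\mathcal R$ of rotations.*

For a common floor the criterion has a closed form. Let $\kappa(\theta)$ and $w(\theta)$ be the least numbers of interior nodes of a long walk and of a crossing walk, so that $1\le\kappa\le w$. Set

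$$
\sigma=\max_\theta\ \kappa(\theta)\Big(1-\frac1{w(\theta)}\Big),\qquad g(p)=p\,\big(p\log(e/p)\big)^\sigma,
$$

with $\sigma=0$ if $G$ has no rotation.

**Theorem 2.** *(i) A common non-increasing floor with $\inf_{k\ge1}kp_k>0$ guarantees consensus if and only if $\sum_kg(p_k)=\infty$.*

*(ii) There are $c_1,c_2>0$, depending only on $G,\eta,q$, such that the following holds for $0<p\le1/2$ and $0<\epsilon\le1/4$. Every choice of $P_k^i\ge p$ has $\mathscr T_{\rm com}(\epsilon)\le c_2\log(1/\epsilon)/g(p)$, and some such choice has $\mathscr T_{\rm com}(\epsilon)\ge c_1/g(p)$.*

Several results in [1] assume that the update probability never increases. Imposing this on each node moves the threshold from powers of $k$ to powers of $\log k$.

**Theorem 3.** *Let $p_k\asymp1/(k\log^\beta k)$ be a common non-increasing floor, with $\beta\ge0$. Global a.s. consensus holds for every choice of non-increasing sequences $P_k^i\ge p_k$ if and only if $\beta\le1/(1+\sigma)$.*

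### 1.3 Remarks

The quantity $F_\theta$ measures what a wave loses when it rests for $T$ steps and then advances once around the circle. To advance, a group of nodes is kept active for $L$ steps. The group retains an exponentially small part of its old value, and meanwhile the other nodes may update at the wrong moment. Balancing these two losses gives the logarithm in $g$. Balancing motion against rest gives the fractional exponent.

Backward random walks are a standard tool for averaging, and Lemma 1 is a version of the usual coalescence argument (cf. [9]). Counting sign changes is borrowed from cyclic feedback systems [10]. Periodic schedules on a circle and their cycle conditions are familiar from marked graphs [11] and circular colorings [12]. The main technical step here is Proposition 1, which follows a wave through arbitrarily many turns with no loss in the constants.

### 1.4 Paper Organization

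Section 2 describes slowly contracting trajectories. Section 3 proves the convergence statements of Theorems 1 and 2. Section 4 treats monotone probabilities and gives examples, and Section 5 concludes. The impossibility statements are proved in the Appendix.

### Notation and Terminologies

Walks are directed and may repeat nodes. For numbers $m_e$ on the arcs, $m(\xi)$ is their sum along $\xi$. We fix a closed walk $\omega$ that uses every arc, and denote its length by $\ell\ge n$.

The *mass* of node $i$ on $[s,t)$ is $\Lambda_i(s,t)=\sum_{s\le k<t}P_k^i$. A *round* is an interval on which every node has mass at least one. Rounds are always counted disjointly. Constants $c>0$ and $O(1)$ depend only on $G,\eta,q$ and, where floors are involved, on the constants in the hypotheses on the floors.

## 2. Slowly Contracting Trajectories

### 2.1 Walkers and Tracks

Let $M(k)=\mathbf E[W(k)]$. A *walker* moves backward in time, from $(i,k+1)$ to $(j,k)$ with probability $M_{ij}(k)$. A step with $j\ne i$ is a *jump*. We have $M_{ii}(k)\ge1-(1-\eta)P_k^i\ge\eta^{P_k^i}$, and $M_{ij}(k)\ge\eta qP_k^i$ for $(j,i)\in E$. A walker at $(i,t)$ therefore has the following properties.

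- **(W1)** It stays at $i$ down to time $s$ with probability at least $\eta^{\Lambda_i(s,t)}$.
- **(W2)** Call its first jump *prompt* if it lands at a time $k$ with $\Lambda_i(k+1,t)<1$. With probability at least $\eta^2q\min\{1,\Lambda_i(s,t)\}$, the first jump is prompt, crosses a prescribed incoming arc, and lands at a time $k\ge s$.

A sequence of $r$ prompt jumps goes back through at most $r$ rounds.

**Lemma 1.** *Suppose that $[0,k)$ contains $r$ disjoint intervals, on each of which the dynamics $y(t+1)=M(t)y(t)$ multiplies $\max y-\min y$ by at most $1-\epsilon_0/2$ for every starting vector. Then*

$$
\mathbf E[\mathcal H(k)]\le n^2\big(1-\epsilon_0^2/(4n^2)\big)^r\,\mathcal H(0).
$$

*Proof.* Any two rows of the mean product over such an interval have total variation distance at most $1-\epsilon_0/2$. Both therefore give some column weight at least $\epsilon_0/(2n)$.

Given the matrices $W(t)$, run two backward chains with these transition matrices from $(u,k)$ and $(v,k)$. Let them move independently until they meet and together afterwards. While apart they use independent rows, so unconditionally they move as independent walkers. They meet in each interval with conditional probability at least $\epsilon_0^2/(4n^2)$. Finally, $\mathbf E|x_u(k)-x_v(k)|$ is at most $\mathcal H(0)$ times the probability that they never meet. Sum over $u,v$. $\square$

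Now let $y$ solve the mean dynamics on $[s_0,s_1]$, with values in $[-1,1]$. Its value along a walker is a martingale. A point $(i,t)$ is *$\gamma$-extreme* if $|y_i(t)|\ge1-\gamma$, and its *sign* is that of $y_i(t)$. A *$\gamma$-track* is a possible path of a walker whose points are all $\gamma$-extreme with the same sign.

Put $C=1/(\eta^2q)$ and fix $\delta_1>0$ with $C^{\ell+1}\delta_1\le\eta^{10\ell}/2$. All levels $\gamma$ below are at most $C^\ell\delta_1$.

- **(T0)** Between two $\gamma$-extreme points of opposite signs at one node, that node has mass at least $10\ell$.
- **(T1)** Every $\gamma$-extreme point starts a $\gamma$-track that reaches time $s_0$.
- **(T2)** If $\Lambda_i(s_0,t)\ge1$, a $\gamma$-extreme point $(i,t)$ starts a $C\gamma$-track with a prompt jump across any prescribed arc $(j,i)$. If it lands at $(j,k)$, then $(i,k)$ is also $C\gamma$-extreme with the same sign.
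- **(T3)** Let $\gamma\le\delta_1$. While a $\gamma$-track waits at one node, the $\gamma$-extreme points of any node change sign at most $n-1$ times.

For (T0) and (T2), apply (W1) and (W2) to the nonnegative martingale $1\mp y$. Property (T1) holds because each value is an average of earlier values.

For (T3), suppose that a node has $z$ sign changes in an interval. Apply (T2) to $z+1$ alternating points, omitting the earliest. Each jump lands after the preceding point, so every in-neighbor has at least $z-1$ sign changes at level $C\gamma$ in the same interval. After at most $n-1$ repetitions we reach the waiting node, which has none.

### 2.2 Rotating Waves

Given a level $\delta$, let $N_i(t)$ count the sign changes among the $\delta$-extreme points of node $i$ up to time $t$. Add a constant so that $N_i$ is even at the positive ones. The time interval on which $N_i=a$ is *plateau $a$* of node $i$.

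**Proposition 1.** *There are $D$ and $\epsilon_0>0$ such that the following holds for all large $K$. Let $[s_0,s_1]$ be divided into $D$ intervals, each containing $K$ rounds. Suppose that $y(s_1)$ has $\epsilon_0$-extreme entries of both signs. Then there are a level $\delta\le\delta_1$ with $C^{n+\ell}\epsilon_0\le\delta^2$, even integers $m_e$ with $Z:=m(\omega)\in[2,n\ell]$, and an interval $J$ such that:*

*(a) whenever a $\delta$-track jumps across $e$ within $J$, its plateau number decreases by $m_e$;*

*(b) every plateau that meets $J$ contains a $\delta^2$-extreme point.*

*Moreover, $J$ contains one of the $D$ intervals, denoted $I$, together with $K/2$ rounds on each side.*

*Proof.* A *$\gamma$-turn* is a $\gamma$-track that follows $\omega$ backward once, from any starting position. If it runs from $(i,t)$ to $(i,t')$, its *pitch* is the number of sign changes among the $\gamma$-extreme points of $i$ in $[t',t]$. The pitch is even, and at most $n\ell$ by (T3).

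**Step 1.** We choose $\delta$ and $Z$. First we find a turn of positive pitch. Lead the two opposite points at time $s_1$ to a common node, using fewer than $n$ prompt jumps for each. Continue the track with the larger arrival time by prompt turns. A turn visits every node, so it cannot take place while the other track waits at a single node. One of the first $n$ turns therefore passes the other arrival time. It has pitch at least two at level $C^{n+n\ell}\epsilon_0$.

Take levels $\delta_1>\dots>\delta_{n\ell+1}>\epsilon_0$, each a sufficiently small constant multiple of the square of its predecessor. Let $D=3(n\ell+1)$. Let $z_r$ be the largest pitch of a $\delta_r$-turn lying in the intervals numbered $3r-2$ and higher. This sequence is non-increasing and lies in $[2,n\ell]$, so $z_r=z_{r+1}=:Z$ for some $r$. Put $\delta=\delta_r$. From now on we work in the intervals numbered $3r-2$ and higher, where no $\delta$-turn has pitch above $Z$.

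Let $o$ be the starting node of a turn attaining $z_{r+1}$. A *seed of level $\gamma$* consists of $\gamma$-extreme points of $o$ at times $u_0>\dots>u_Z$, with alternating signs, and a $\gamma$-turn from the first to the last. There is a seed of level $\delta_{r+1}$ in the intervals numbered $3r+1$ and higher.

**Step 2.** We show that a seed gives (a) and (b) locally. Let $Q\ge3$ and $C^{Q\ell}\gamma\le\delta^2$. By prompt jumps, extend the given turn to $Q$ turns, and run $Q$ turns from each of $u_1,\dots,u_{Z-1}$. Denote the successive returns by $u_{b+Z},u_{b+2Z},\dots$ for $0\le b<Z$.

Tracks of opposite signs following the same walk cannot overtake each other, since they would share a point. Hence at each position of $\omega$ the visits keep their cyclic order and alternate in sign. Visits $b$ and $b+Z$ bound a turn, whose pitch is at most $Z$. Consecutive visits therefore lie in consecutive plateaus.

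It follows that all our jumps at a given position decrease the plateau number by the same amount. Consider any other jump of a $\delta$-track across that arc, between two consecutive jumps of ours. Its decrease differs from theirs by at most one. All decreases are even, so they agree. Thus (a) and (b) hold on $[u_{(Q-1)Z},u_Z]$. This interval contains a turn, which gives $m(\omega)=Z$.

**Step 3.** We extend the interval without worsening the level. Start from the seed of Step 1, and suppose that (a) and (b) hold on $[s,u_Z]$, where $s\le u_{(Q-1)Z}$. The points of $o$ at times $u_Z,\dots,u_{2Z-1}$ are $C^\ell\delta_{r+1}$-extreme, and their plateau numbers cover all residues modulo $Z$. By (T1), follow them at this same level to a time $s'$ with $N_o(s')=N_o(s)+Q-3$.

Each track can return to $o$, with its original residue, in at most $nZ$ further jumps. Indeed, closing its walk and repeating that closed walk $Z$ times restores the residue, and there are only $nZ$ pairs of a node and a residue. Make these jumps promptly. By (T3) the tracks arrive in plateaus $N_o(s')-O(1)$. Each further turn lowers the plateau number by $Z$, so $O(1)$ turns put the tracks in $Z$ consecutive plateaus. One more turn from the latest of them produces a seed of level $C^{O(1)}\delta_{r+1}$.

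These bounds depend on neither $s$ nor $Q$. Fix $Q$ so large that the new seed and its next turn lie in $[s,u_Z]$. Choose the levels in Step 1 so that Step 2 applies to such a seed. The resulting interval extends below $s$. It shares a full turn with $[s,u_Z]$, so the numbers $m_e$ agree.

We can repeat this until $s$ is within $O(1)$ rounds of the start of interval $3r-2$. Take $I$ to be interval $3r-1$. $\square$

## 3. Convergence Analysis

### 3.1 The Losses of a Wave

Assume the setting of Proposition 1. Call a point *live* if it is $C^{-\ell}\delta$-extreme. A walker started at a live point *dies* when it first reaches a point that is not live or has the opposite sign.

By (T1), there is an $\epsilon_0$-extreme point at every time. From it, at most $n+\ell$ prompt jumps complete a live turn at any prescribed node. Hence a plateau contains only $O(1)$ rounds of $J$. All times used below are within $O(1)$ rounds of $I$, so they lie well inside $J$ when $K$ is large.

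Following a simple cycle by prompt jumps shows that its $m$-sum is nonnegative. Therefore

$$
\nu_i(t)=\min\{N_j(t)+m(\xi):\ \xi\text{ is a walk from some }j\text{ to }i\}
$$

is attained on a simple path, possibly the trivial one. It is non-decreasing in $t$, with steps of at most one. Let $\tau_i(a)$ be the first time at which $\nu_i=a$.

**Lemma 2.** *At live points, $\nu_i=N_i$. For every arc $e=(j,i)$,*

$$
\tau_j(a-m_e)\le\tau_i(a)<\tau_j(a-m_e+1). \tag{2}
$$

*Proof.* From a live point $(i,t)$, follow a simple path $\xi$ backward by prompt jumps. By (a), $N_j(t')=N_i(t)-m(\xi)$ for some $t'\le t$. This proves the first claim.

The left inequality in (2) follows from $\nu_i\le\nu_j+m_e$. For the right one, apply (T2) at a $\delta^2$-extreme point of plateau $a$. At the landing time both endpoints of $e$ are live, with $\nu_i=a$ and $\nu_j=a-m_e$. $\square$

By (2), $R_e(t):=\nu_j(t)+m_e-\nu_i(t)$ lies in $\{0,1\}$. Shift the plateau numbers of each node by an even constant so that $\nu\in\{0,1\}^n$ at one time. Then $|m_e|\le2$, and $\nu_i-\nu_j=O(1)$ at all times. Write $t_a=\tau_o(a)$ and $T_a=t_{a+1}-t_a$. Each *period* $[t_a,t_{a+1})$ contains $O(1)$ rounds, and the vector $\nu$ takes $O(1)$ values on it.

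Let $\xi$ be a walk from $j$ to $i$ with at most $n$ arcs. It has a *conflict at $b$* if

$$
\tau_j(b-m(\xi)+1)\le\tau_i(b).
$$

The interval between these two times is the *window* of the conflict. By (2), a single arc has no conflict.

**Lemma 3.** *For every $t\in[t_a,t_{a+1})$ there is a rotation, whose class depends only on $m$, with the following properties for walks of at most $n$ arcs. Every long walk has a conflict at some $b=a+O(1)$. Every crossing walk has such a conflict whose window contains all times at which $\nu=\nu(t)$.*

*Proof.* Let $Q$ be a large constant, and let $\mathcal C$ be the set of walks with a conflict within $Q$ of $a$. Consider the following system in real unknowns $\Phi_i$, where $\xi$ runs from $j$ to $i$ and has at most $n$ arcs:

$$
\Phi_i\le\Phi_j+m_e\quad(e=(j,i)\in E),\qquad \Phi_j<\Phi_i+1-m(\xi)\quad(\xi\notin\mathcal C).
$$

Each constraint $\Phi_v\le\Phi_u+h$ has a counterpart $\tau_u(b)\le\tau_v(b+h)$ for $|b-a|\le Q$, which is strict when the constraint is strict.

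An infeasible system of difference constraints has a simple cycle of negative total weight, or one of weight zero with a strict constraint. Follow the counterparts around that cycle from $b=a$. The indices stay within $O(1)$ of $a$, and we contradict the strict monotonicity of $\tau_u$. So a solution $\Phi$ exists.

Write $\nu=\nu(t)$ and $R=R(t)$. If $R(\xi)\ge2$, put $b=\nu_i+1$. Then $b-m(\xi)+1\le\nu_j$, so $\xi$ has a conflict at $b$ with the required window. In particular, $R(\xi)\le1$ for $\xi\notin\mathcal C$.

For small $\lambda>0$ set

$$
\theta_i=-(1-\lambda)(\nu_i+\tfrac12)-\lambda\Phi_i\pmod 2.
$$

The lag of $e$ is $(1-\lambda)R_e+\lambda(\Phi_j-\Phi_i+m_e)\ge0$. Every walk outside $\mathcal C$, and hence every arc, has lag below one. Closed walks have lag $m(\xi)$, and $m(\omega)>0$, so $\theta$ is a rotation in a class fixed by $m$. Its color classes are the parity classes of $\nu$. A walk therefore changes color exactly $R(\xi)$ times. $\square$

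Let $\rho_i(a)$ be the least probability, over live starting points in plateau $a$ of node $i$, that the walker dies having made at most $n$ jumps.

**Lemma 4.** *We have $\sum_{i,a}\rho_i(a)=O(1)$, where $a$ ranges over the indices within $O(1)$ of those of the periods meeting $I$.*

*Proof.* Fix $i$, a large constant $Q$, and a residue of $a$ modulo $2QZ$. It suffices to bound the sum over this family. Let $a^*$ be its largest index, and start a walker at a $\delta^2$-extreme point of plateau $a^*+2QZ$ of $i$. By the maximal inequality for $1\mp y$, it never dies with probability at least $1-C^\ell\delta\ge1/2$.

Suppose that it is alive at time $\tau_i(a+Q)$. Its plateau number is then $a+Q+O(1)$. As in Step 3 above, at most $nZ$ jumps followed by $O(Q)$ turns lead it to plateau $a$ of $i$, unless it dies first. By (W2) it follows this route, or dies on the way, with probability at least $c$. From there it dies within $n$ jumps with probability at least $\rho_i(a)$.

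Throughout this event its plateau number, while it is alive, is at least $a-O(1)$, with a constant independent of $Q$. So it cannot be alive at time $\tau_i(a-Q)$. The time intervals used for different $a$ do not overlap. Hence $\prod_a(1-c\rho_i(a))\ge1/2$. $\square$

**Lemma 5.** *Let $\xi$ have a conflict at $b$ with a window of length $\Delta$. Suppose that $P_k^v\ge p^v$ for all $v$ and all $k<\tau_i(b+1)$. Then, for every integer $L\ge1$,*

$$
\rho_i(b)\ge c\min\{e^{-L},\pi_\xi(p,L+\Delta)\}.
$$

*Proof.* Let $(i,t)$ be live in plateau $b$, so that $t\ge\tau:=\tau_i(b)$. If $\Lambda_i(\tau,t)\le L+n+1$, the walker stays at $i$ down to time $\tau-1$ with probability at least $c\eta^L$. By Lemma 2 it has then died.

Otherwise, with probability at least $c$, it crosses the last arc of $\xi$ and lands at a time at least $\tau+L+n$. Allow $\lfloor(L+n+\Delta)/n\rfloor$ steps for each remaining arc. By (W2), with probability at least $c\,\pi_\xi(p,L+\Delta)$ it reaches $j$ at a time at least $\tau-\Delta$. At that time $\nu_j\ge b-m(\xi)+1$, whereas a surviving walker would have plateau number $b-m(\xi)$. So it has died.

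This proves the bound with $\eta^L$ in place of $e^{-L}$. Rescaling $L$ by a constant changes $\pi_\xi$ by a bounded factor. $\square$

### 3.2 Proof of Theorem 1: Convergence

In each period, apply Lemma 3 at a time in the longest subinterval on which $\nu$ is constant. This gives a rotation $\theta_a$ whose crossing walks have windows of length at least $cT_a$.

Use Lemma 5 with the floors at time $t_{a+Q}$, for a large constant $Q$. For crossing walks take $L=1$. For long walks take the least $L$ with $e^{-L}\le\max_{\xi\text{ long}}\pi_\xi(p,L)$, at which the two sides are comparable. Each $\rho_i(b)$ is used for $O(1)$ periods, so Lemma 4 gives

$$
\sum_aF_{\theta_a}(p_{t_{a+Q}},T_a)=O(1). \tag{3}
$$

The sum is over the periods meeting $I$, and all the $\theta_a$ lie in one class $\mathcal R$.

Since $p_k^i\ge c/k$ and a period contains $O(1)$ rounds, $t_{a+Q}\le Ht_a$ for a constant integer $H$. The function $\Gamma_{\mathcal R}$ is non-increasing. Hence (3) yields

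$$
\sum_{k\in I}\Gamma_{\mathcal R}(Hk)\le\sum_aT_a\,\Gamma_{\mathcal R}(t_{a+Q})=O(1). \tag{4}
$$

If all the series in Theorem 1 diverge, so do the series $\sum_k\Gamma_{\mathcal R}(Hk)$. Divide time into intervals that contain $K$ rounds and violate (4) for every class. Then the hypothesis on $y(s_1)$ in Proposition 1 fails on any $D$ consecutive intervals. If $G$ has no rotation, it fails by Lemma 3 alone.

Normalize $y(s_0)$ to have maximum $1$ and minimum $-1$. We conclude that $\max y(s_1)-\min y(s_1)\le2-\epsilon_0$. Lemma 1 gives $\mathbf E[\mathcal H(k)]\to0$. Since $\mathcal H$ is non-increasing, consensus holds a.s. The converse is proved in the Appendix. $\square$

### 3.3 Proof of Theorem 2: Series and Computation Time

For a common floor $p$, put $\phi=p\log(e/p)\le1$. Then

$$
F_\theta(p,T)\asymp\phi^\kappa+\min\{1,pT\}^w.
$$

For the upper bound take $L=\lceil\kappa\log(e/p)\rceil$. For the lower bound, either $L\ge\frac12\log(e/p)$ or $e^{-L}\ge\sqrt{p/e}\ge c\phi$.

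The weighted arithmetic–geometric mean inequality now gives

$$
F_\theta(p,T)\ge c\,\phi^{\kappa(1-1/w)}pT\ge c\,Tg(p)\qquad\text{for }T=O(1/p). \tag{5}
$$

The two ends of (5) are comparable when $\theta$ attains $\sigma$ and $T\asymp\phi^{\kappa/w}/p$. Also, $F_\theta\le3$ always, and $F_\theta\ge1$ for $T\ge1/p$.

Since $1/p_k=O(k)$, every class therefore has $\Gamma_{\mathcal R}(k)\ge c\min\{1/k,g(p_k)\}$, and a class attaining $\sigma$ has this order. By Cauchy condensation, $\sum_k\min\{1/k,g(p_k)\}$ and $\sum_kg(p_k)$ diverge together. Part (i) follows from Theorem 1. If there is no rotation, both of its conditions hold automatically.

For a constant floor, $T_a=O(1/p)$, so (3) and (5) give $|I|\,g(p)=O(1)$. An interval whose length is a large multiple of $1/g(p)$ violates this bound and contains $K$ rounds. As before, Lemma 1 gives $\mathbf E[\mathcal H(k)]\le O(1)\,e^{-ckg(p)}\mathcal H(0)$. Markov's inequality proves the upper bound in (ii). The lower bound is proved in the Appendix. $\square$

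## 4. Monotone Probabilities and Examples

### 4.1 Proof of Theorem 3: Convergence

Let the $P_k^i$ be non-increasing. Keep the setting of Section 3.1, and let $s_*$ be the first time in $I$.

**Lemma 6.** *If $(j,s)$ is live in plateau $b$, then $s\le(\tau_j(b+1)+s_*)/2$ or $s<s_*$.*

*Proof.* Suppose that $s\ge s_*$. Let $(j,s+x)$ be a later $\delta$-extreme point of the opposite sign. Send both points through one turn by prompt jumps.

Suppose that they arrive at some node $x'$ steps apart. By (T0), $x'\ge10\ell$, and by monotonicity that node's probability is at least $10\ell/x'$ before the earlier arrival. The next jump of the earlier track thus takes at most $1+x'/(10\ell)\le x'/(5\ell)$ steps. Its whole turn takes at most $x(e^{1/5}-1)\le x/2$ steps.

This turn ends in plateau $b-Z\le b-2$. By (b), plateau $b-1$ has a live point at a time $s'\in(s-x/2,s)$. Repeat the argument with the pair $s',s$. The gaps at least halve and are positive integers, so the points eventually pass below $s_*$. Hence $s-s_*\le x$. Finally, the first point of plateau $b+1$ gives $x\le\tau_j(b+1)-s$. $\square$

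Suppose that $\beta(1+\sigma)\le1$ and that $s_*$ is large. Consider a period with $t_{a-Q}\ge2s_*$, and put

$$
f_a=(\log t_{a+Q})^{-\beta},\qquad U_a=\log(t_{a+1}/t_a).
$$

Let a walk with $r$ interior nodes have a conflict at $b=a+O(1)$, with window $[\tau,\tau']$. As in Lemma 5, with probability at least $c$ the walker either dies by waiting or makes its first jump at a time at least $\tau'$. By Lemma 6, it dies if it completes the walk at a time at least $4\tau/5$.

Split $[4\tau/5,\tau']$ into $n$ parts of equal logarithmic length. Every node has mass at least $cf_a(1+\log(\tau'/\tau))$ on each part. By (W2),

$$
\rho_i(b)\ge c\min\{1,f_a(1+\log(\tau'/\tau))\}^r.
$$

Apply Lemma 3 in the subinterval of constant $\nu$ with the greatest logarithmic length. A period contains $O(1)$ rounds, so $f_aU_a=O(1)$. For the same reason, and since $\beta\le1$, we have $\log t_{a+Q}=O(\log t_a)$. Lemma 4 and the inequality used in (5) give

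$$
O(1)\ge\sum_a\big[f_a^{\kappa(\theta_a)}+(f_aU_a)^{w(\theta_a)}\big]\ge\sum_af_a^{1+\sigma}U_a\ge c\sum_a\big(\log\log t_{a+1}-\log\log t_a\big).
$$

The periods with $t_{a-Q}<2s_*$ increase $\log\log t$ by only $O(1)$. So $\log\log t$ increases by $O(1)$ on all of $I$. Divide the large times into intervals that contain $K$ rounds and on which it increases by more than this. We conclude as in Section 3.2. The converse is proved in the Appendix. $\square$

### 4.2 Examples

**Example 1** [Bidirectional graphs]. Two opposite arcs must both have lag zero, so there is no rotation. All floors admitted in Theorem 1 guarantee consensus.

**Example 2** [Directed cycles]. Let $n\ge3$. A rotation has total lag at least two, so some walk with $\lceil n/2\rceil$ arcs is long. Some maximal run of one color has at most $\lfloor n/2\rfloor$ nodes. Thus $\kappa\le\lceil n/2\rceil-1$ and $w\le\lfloor n/2\rfloor$, and equal lags $2/n$ attain both bounds. Therefore

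$$
\sigma=\frac{n-3}{2}\quad(n\text{ odd}),\qquad\sigma=\frac{(n-2)^2}{2n}\quad(n\text{ even}).
$$

On the four-cycle, a non-increasing floor of order $k^{-2/3}(\log k)^{-\gamma}$ guarantees consensus exactly when $\gamma\le1$.

**Example 3** [Unequal power laws]. Let $p_k^i\asymp k^{-\alpha_i}$ be non-increasing, with $0\le\alpha_i\le1$. Consensus can fail if and only if there are a rotation and a number $\lambda\in[0,1]$ such that

$$
\sum_v\alpha_v>1-\lambda\ \text{ on every long walk},\qquad\sum_v(\alpha_v-\lambda)^+>1-\lambda\ \text{ on every crossing walk}.
$$

The sums are over interior nodes, and the walks have at most $n$ arcs. Indeed, if these inequalities hold, then $T=\lceil k^\lambda\rceil$ and $L=\lceil2\log k\rceil$ make $\Gamma_{\mathcal R}$ summable. Otherwise, writing $T=k^\lambda$ shows that $\Gamma_{\mathcal R}(k)\ge c/k$ for every class.

## 5. Conclusions

When nodes have their own update probabilities, the Borel–Cantelli threshold depends on the rotations of the graph. We obtained the exact criterion for non-increasing floors of order at least $1/k$, the order of the worst-case computation time for a constant floor and fixed accuracy, and the critical exponent for monotone probabilities. The finer corrections in the monotone case remain open. So does the case of general arc-independent graph processes, which may correlate the nodes and add arcs outside $G$.

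## Appendix. Proofs of the Impossibility Statements

### A.1 The Schedule

Fix a class $\mathcal R$ and one representative for each function $F_\theta$ in it. Adding a small positive constant to each, we may assume that no $\theta_i$ is an integer.

For a real lift $\Phi$ of $-\theta$, the lags are $\Phi_j-\Phi_i+m_e$ with even $m_e$. Two such vectors $m$ from one class have equal sums on closed walks. By strong connectivity, we can change the lifts by even integers so that all representatives share the same $m$.

Take representatives $\theta_s$ and positive integers $T_s,L_s$ for $s\ge0$. Add even constants to the lifts $\Phi(s)$ so that

$$
2\le\Phi_i(s+1)-\Phi_i(s)\le O(1).
$$

Interpolate linearly to define $\Phi(z)$ for real $z\ge0$. All lags remain in $[0,1)$.

Stage $s$ starts at time $k_s$ and consists of $O(1)$ blocks:

- The first is a *resting block* of $T_s$ steps, with parameter $z=s$. In it, $P_k^i=p_k^i$ for all nodes.
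- Then, in increasing order, each $z\in(s,s+1)$ at which some $\Phi_i(z)$ is an integer gives an *active block* of $A\min\{L_s,L_{s+1}\}$ steps. The nodes with integer $\Phi_i(z)$ have probability one, and the others stay at their floors.

Here $A$ is a large constant integer. With $k_{-2}=k_{-1}=k_0$ and $F_{-1}=0$, put

$$
F_s=e^{-L_s}+\max_{\xi\text{ long for }\theta_s}\pi_\xi(p_{k_{s-2}},L_s)+\max_{\xi\text{ crossing for }\theta_s}\pi_\xi(p_{k_{s-2}},T_s).
$$

**Lemma 7.** *Let $x_i(k_0)=\lfloor\Phi_i(0)\rfloor\bmod2$. If $\sum_{s\le S+1}F_s$ is below a small constant, then $\mathbf E[\mathcal H(k_S)]\ge1/2$.*

*Proof.* Start a walker at an active node $i$ at the end of an active block of stage $S$, with the integer label $\Phi_i(z)$. Subtract $m_e$ from the label at each jump across $e$. At node $v$, in a block with parameter $z$, define its *age* as $\Phi_v(z)$ minus the label. A jump increases the age by the lag of the arc, and the age decreases as $z$ decreases. At age zero the node is active. At an age in $(0,1)$ the node is at its floor.

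An *excursion* begins when a jump takes the age from zero to a positive value, say at parameter $z_0$. It ends when the age is zero again. The walker *fails* if one of the following occurs:

1. It still has age zero when it has gone back through a whole active block.
2. During an excursion its age becomes at least one.
3. An excursion lasts down to parameter $z_0-1$.

From age zero, some route of at most $n$ jumps through active nodes ends with an arc of positive lag. By (W2), for large $A$, the first kind of failure has probability $O(F_s+F_{s+1})$ in stage $s$.

Suppose that an excursion begun in stage $s$ fails at parameter $z_1$. Let it follow a walk $\xi$ backward, from node $i$ with label $a$ to node $j$ with label $b$. For $z\in[z_1,z_0]$ the lag of $\xi$ is

$$
(\Phi_j(z)-b)+(a-\Phi_i(z)).
$$

In case 2 the first term is at least one and the second is nonnegative. At a resting block the second is positive, so the number of color changes, $(\lfloor\Phi_j(z)\rfloor-b)+(a-\lfloor\Phi_i(z)\rfloor)$, is at least two. In case 3 the lag is at least two, because every $\Phi_v$ has slope at least two.

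Let $B$ be the longest block met by the excursion. If $B$ is resting, then $\xi$ is crossing for $\theta_s$. If $B$ is active, then by linearity $\xi$ is long for one of the two rotations between which $B$ is interpolated.

We can shorten $\xi$ to at most $n$ arcs and keep this property. Repeatedly take a proper closed subwalk; delete it if its lag is zero, and otherwise keep only that subwalk, whose lag is at least two. The remaining interior nodes form a subsequence of the original ones.

The walker left these nodes in order, while they were at their floors, during blocks of stages $s-1$ and $s$ that are no longer than $B$. For a fixed $B$ and a fixed shortened walk, successive conditioning bounds the probability of this by $\pi_\xi(p_{k_{s-1}},O(|B|))$. There are $O(1)$ choices. Failures of the last two kinds therefore contribute $O(F_{s-1}+F_s+F_{s+1})$.

Thus, with probability at least $3/4$, the walker reaches time $k_0$ without failing. Its age then lies in $[0,1)$, so the value it finds is the parity of its label, which has never changed. Both parities are available as starting labels in stage $S$. Some expected state in that stage is therefore at least $3/4$, and another is at most $1/4$. The claim follows because $\max_ix_i$ never increases and $\min_ix_i$ never decreases. $\square$

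### A.2 Completion of the Proofs

*Theorem 1.* Suppose that $\sum_k\Gamma_{\mathcal R}(k)<\infty$. Choose $\theta_s,T_s,L_s$ recursively so that $T_s\le k_{s-2}$ and $F_s\le2T_s\Gamma_{\mathcal R}(k_{s-2})$.

Among the stages with $k_{s-2}\in[2^u,2^{u+1})$, all but at most three lie inside that interval. Their values of $T_s$ therefore sum to $O(2^u)$, and

$$
\sum_sF_s\le O(1)\sum_{2^{u+1}>k_0}2^u\,\Gamma_{\mathcal R}(2^u).
$$

By condensation this is small for large $k_0$. Use the floors before time $k_0$, and let $x(0)$ be the vector of Lemma 7. With positive probability no node updates before $k_0$. Conditionally on that event, $\mathbf E[\mathcal H(k)]\ge1/2$ for all $k$. Hence a.s. consensus fails. $\square$

*Theorem 2(ii).* If $G$ has no rotation, take $P_k^i=p$. With probability at least $1/2$, no node updates in the first $\lfloor1/(2np)\rfloor$ steps.

Otherwise let $k_0=0$, and in every stage use a rotation attaining $\sigma$, with $T_s=\lceil\phi^{\kappa/w}/p\rceil$ and $L_s=\lceil\kappa\log(e/p)\rceil$. Then $F_s=O(\phi^\kappa)$. For small $p$, Lemma 7 applies with $S=\lfloor c\phi^{-\kappa}\rfloor$, and $k_S\ge c/g(p)$. Since $\mathcal H\le1$, we obtain $\mathbf P(\mathcal H(k_S)\ge1/4)\ge1/3$. For $p$ bounded away from zero, it suffices that $\mathscr T_{\rm com}\ge1$. $\square$

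*Theorem 3.* Let $\beta(1+\sigma)>1$. If $\beta>1$, take $P_k^i=p_k$. With positive probability no node ever updates.

Otherwise $\sigma>0$. Use a rotation attaining $\sigma$, and build the schedule from the dyadic cells $[2^u,2^{u+1})$ in place of single steps. For a stage starting at cell $u$, let the resting block have $\lceil u^{\beta(1-\kappa/w)}\rceil$ cells, and each active block $\lceil A\log u\rceil$ cells. During an active block, hold the probabilities of the active nodes at the value of the floor at the start of that block. Afterwards return them to the floor. Every sequence $P_k^i$ is then non-increasing and at least $p_k$.

For large $A$, the common mass of the active nodes in a block is at least $u$. By (W2), the first kind of failure has probability $O(e^{-cu})$. The floor has mass $O(u^{-\beta})$ per cell, so the proof of Lemma 7 bounds the other kinds by $O((u^{-\beta}\log u)^\kappa)$ per stage. Dividing by the length of a stage gives

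$$
O\big(u^{-\beta(1+\sigma)}\log^\kappa u\big)
$$

per cell, which is summable. Starting at a late cell, we conclude as for Theorem 1. $\square$

## References

[1] G. Shi, B. D. O. Anderson and K. H. Johansson, "Consensus over random graph processes: Network Borel–Cantelli lemmas for almost sure convergence," arXiv:1112.1336.

[2] V. D. Blondel, J. M. Hendrickx, A. Olshevsky and J. N. Tsitsiklis, "Convergence in multiagent coordination, consensus, and flocking," *Proc. CDC–ECC*, 2005.

[3] J. M. Hendrickx and J. N. Tsitsiklis, "Convergence of type-symmetric and cut-balanced consensus seeking systems," *IEEE Trans. Automat. Control* 58, 2013.

[4] G. Shi and K. H. Johansson, "The role of persistent graphs in the agreement seeking of social networks," *IEEE J. Sel. Areas Commun.* 31, 2013.

[5] Y. Chen, W. Xia, M. Cao and J. Lü, "Random asynchronous iterations in distributed coordination algorithms," arXiv:1804.10554.

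[6] D. Elboim, Y. Peres and R. Peretz, "The asynchronous DeGroot dynamics," arXiv:2209.05764.

[7] C. Cicolani, E. Continelli and C. Pignotti, "Asymptotic consensus and flocking under decaying persistent excitation on rooted digraphs," arXiv:2608.27263.

[8] S. Lepsveridze and E. Mossel, "Sharp threshold for the convergence of nonstationary averaging," arXiv:2603.16678.

[9] R. Parasnis, A. Verma, M. Franceschetti and B. Touri, "A random adaptation perspective on distributed averaging," arXiv:2206.12709.

[10] J. Mallet-Paret and H. L. Smith, "The Poincaré–Bendixson theorem for monotone cyclic feedback systems," *J. Dynam. Differential Equations* 2, 1990.

[11] F. Commoner, A. W. Holt, S. Even and A. Pnueli, "Marked directed graphs," *J. Comput. System Sci.* 5, 1971.

[12] X. Zhu, "Circular chromatic number: a survey," *Discrete Math.* 229, 2001.
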